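# On the number of essential paths in a Gaussian convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $W_n$ be the closed convex hull of $n$ independent paths of a bounded centered Gaussian process in $\mathbb R^d$, $d\ge2$. Suppose that its limit shape $W=\lim W_n/\sqrt{2\ln n}$ has interior points. We study the number $N_n$ of paths whose removal would change $W_n$, and prove that
$$\limsup_n \frac{EN_n}{(2\ln n)^{(d-1)/2}}\le C_d\,\Omega(W),$$
where $\Omega$ is the centro-affine surface area. In the plane the best constant is $1/\sqrt\pi$, and for every limit shape some process attains it. Thus no bounded centered planar Gaussian process has asymptotically more essential paths, on average, than a Gaussian polygon has vertices.

In every dimension, $EN_n$ is asymptotic to the mean number of vertices of a Gaussian polytope for Brownian motion. The same holds for all continuous processes on a compact set with i.i.d. coordinates, under a mild nondegeneracy condition.

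*Key-words:* Gaussian process, convex hull, limit shape, Gaussian polytope, centro-affine surface area, Gini mean difference.

## 1 Introduction

Consider independent copies $X_1,X_2,\dots$ of a bounded centered Gaussian process $X=\{X(t),\,t\in T\}$ in $\mathbb R^d$, and put
$$W_n=\overline{\mathrm{conv}}\,\{X_i(t):\ i\le n,\ t\in T\}.$$
Davydov [7] proved that $W_n/\sqrt{2\ln n}$ converges a.s. to the closed convex hull $W$ of the concentration ellipsoids of the vectors $X(t)$. Nothing is required of $X$ except boundedness. His motivation was the model of [15], where $W_n$ is the home range of a herd of $n$ animals. Dependent and non-identically distributed samples are treated in [8, 9].

We ask how many of the animals determine the home range. Call a path *essential* if deleting it changes $W_n$, and let $N_n$ be the number of essential paths. By symmetry,
$$EN_n=n\,P\{W_n\ne W_{n-1}\},$$
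so we are also asking how likely a newcomer is to enlarge the range.

When $T$ is one point and $X$ is a standard Gaussian vector, $N_n$ is the number of vertices of a Gaussian polytope. It is known that in this case
$$EN_n\sim c_d\,|S^{d-1}|\,(2\ln n)^{(d-1)/2},\qquad c_2=\frac1{\sqrt\pi},\tag{1}$$
see [17] for $d=2$ and [1, 4] for general $d$. We take (1) as the definition of $c_d>0$.

For processes, the closest work concerns faces in particular models. Randon-Furling [14] gave integral formulas for the mean number of edges, with a cut-off, of the hull of $n$ planar Brownian paths, including the edges that join different paths. Randon-Furling and Zaporozhets [16] gave formulas for the mean number of facets for several Gaussian random walks. Both rely on independent increments. We know of no result on $N_n$ for general Gaussian processes.

The limit shape does not determine the growth of $EN_n$. We show that it determines the *largest possible* coefficient of $(2\ln n)^{(d-1)/2}$: exactly for $d=2$, and up to a factor depending on $d$ in general. The relevant quantity is the centro-affine surface area of $W$. Its role is similar to that of the ordinary affine surface area for uniform points in a convex body [19].

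The planar result is the most delicate. For a general process the local picture near $\partial W_n$ need not converge. Its subsequential limits are max-stable processes, and we have to bound the number of their cells (in the sense of [10]) without knowing their spectral measures. This is done by a sharp inequality for Gini's mean difference, for which the normal law is extremal (Lemma 4).

## 2 Asymptotic behavior of $EN_n$

### 2.1 Notation

Throughout, $d\ge2$, $m=d-1$ and $u=\sqrt{2\ln n}$.

$|A|$ is the volume or the surface area of $A$, and $B_L$ is the closed ball of radius $L$ in $\mathbb R^m$ centered at $0$.

$X$ is a separable, a.s. bounded, centered Gaussian process in $\mathbb R^d$, and $\|X\|=\sup_T|X(t)|$.

For $v\in\mathbb R^d$ we set
$$h(v)=\sup_T\langle v,X(t)\rangle,\qquad \sigma^2(v)=\sup_T\mathrm{Var}\langle v,X(t)\rangle,$$
and define $h_i$ in the same way from $X_i$. The support function of $W$ is $\sigma$. We always assume that $W$ has interior points; otherwise $X$ lives in a proper subspace.

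Path $i$ *leads* at $v$ if $h_i(v)>h_j(v)$ for all $j\le n$, $j\neq i$. A path is essential if and only if it leads somewhere.

The *centro-affine surface area* of $W$ is
$$\Omega(W)=\int_{\partial W}\frac{\kappa(x)^{1/2}}{\langle x,\nu(x)\rangle^{m/2}}\,dx=\int_{S^{d-1}}\frac{f_W(\theta)^{1/2}}{\sigma(\theta)^{m/2}}\,d\theta .\tag{2}$$
Here $\nu$ is the outer unit normal, $\kappa$ is the Gauss curvature, and $f_W$ is the product of the principal radii of curvature. All exist almost everywhere, and the two integrals coincide without any smoothness assumption [12].

The functional $\Omega$ is invariant under invertible linear maps and vanishes on polytopes. The Cauchy–Schwarz and Blaschke–Santaló inequalities give
$$\Omega(W)\le d\sqrt{|W|\,|W^\circ|}\le|S^{d-1}|,\tag{3}$$
and $\Omega(W)=|S^{d-1}|$ exactly when $W$ is an ellipsoid.

### 2.2 Upper bounds

**Theorem 1.** *There is a constant $C_d$, depending only on $d$, such that for every bounded centered Gaussian process in $\mathbb R^d$ whose limit shape $W$ has interior points,*
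$$\limsup_n\frac{EN_n}{(2\ln n)^{(d-1)/2}}\le C_d\,\Omega(W).$$

**Theorem 2.** *If $d=2$, then under the same hypothesis*
$$\limsup_n\frac{EN_n}{\sqrt{2\ln n}}\le\frac{\Omega(W)}{\sqrt\pi}.\tag{4}$$

**Remark 1.** By (3), the right side of (4) is at most $2\sqrt\pi$, which is the constant in (1). So a single Gaussian vector asymptotically maximizes $EN_n$ among all bounded centered planar Gaussian processes. Any other maximizer has an ellipse as its limit shape.

### 2.3 Exact asymptotics and sharpness

**Theorem 3.**

*1) Let $T$ be a compact metric space, and let the coordinates of $X$ be independent copies of a continuous centered Gaussian process $\xi$ with*
$$\sup_{s,t}\mathrm{Var}(\xi(s)-\xi(t))<4\sup_t\mathrm{Var}\,\xi(t).\tag{5}$$
*Then $EN_n\sim c_d\,|S^{d-1}|\,(2\ln n)^{(d-1)/2}$.*

*2) Every origin-symmetric convex body $W\subset\mathbb R^d$ is the limit shape of a continuous centered Gaussian process for which*
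$$\liminf_n\frac{EN_n}{(2\ln n)^{(d-1)/2}}\ge c_d\,\Omega(W).$$
*In particular, for $d=2$ this process satisfies $EN_n/\sqrt{2\ln n}\to\Omega(W)/\sqrt\pi$.*

**Remark 2.** Condition (5) only excludes two points of maximal variance with $\xi(s)=-\xi(t)$ a.s.

### 2.4 Examples

**Brownian motion and its relatives.** Condition (5) holds for Brownian motion, fractional Brownian motion and their bridges on $[0,1]$. In the plane, with independent coordinates, all of them satisfy $EN_n\sim2\sqrt{2\pi\ln n}$.

**One essential path.** Let $T=S^{d-1}$ and $X(t)=\zeta t$, where $\zeta$ is standard normal. The limit shape is the unit ball, as for Brownian motion, but $N_n=1$ a.s.

**Opposite clocks.** Let $X(t)=(\xi_1(a+t),\,\xi_2(a+1-t))$, $t\in[0,1]$, where $\xi_1,\xi_2$ are independent Brownian motions and $a\ge0$. For $a>0$ the limit shape is the convex hull of two ellipses, and for $a=0$ it is a square. In both cases
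$$\Omega(W)=8\arctan\sqrt{a/(a+1)}<2\pi.$$
In particular, $EN_n=o(\sqrt{\ln n})$ for $a=0$.

## 3 Proofs

We use Gaussian concentration, Fernique's theorem and Sudakov's minoration freely; see [13].

### Proving Theorem 1

We need a tail estimate, a local bound on the number of leaders, and a covering lemma.

**Lemma 1.** *Let $Y$ be the supremum of a bounded centered real Gaussian process with maximal variance $\sigma^2>0$, and let $a$ be a median of $Y$. For large $n$ there is a unique $q$ with $P\{Y>q\}=1/n$, and*
$$\sigma u-O(u^{-1}\ln u)\le q\le\sigma u+O(1).$$
*On $[-u^2/2,\infty)$ the variable $Z=u(Y-q)/\sigma$ has a bounded density $f$, and*
$$f(x)/P\{Z>x\}=1+x/u^2+O(1/u).\tag{6}$$
*Consequently $nP\{Z>x\}=\exp(-x+O(|x|/u))$ for $|x|\le u$, and for all $x\geq0$*
$$nP\{Z>x\}\le e^{-x/2},\qquad nP\{Z>-x\}\le e^{2x}.\tag{7}$$
*The estimates are uniform when $a,\sigma,1/\sigma$ stay bounded.*

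**Lemma 2.** *Let $H_1,\dots,H_n$ be i.i.d. random convex functions on $\mathbb R^m$, let $S$ be a parallelepiped, and suppose that*
$$K^{-1}e^{-x}\le nP\{H_1(y)>x\}\le Ke^{-x}\qquad(y\in S,\ |x|\le\sqrt u).$$
*Put $U=\min_S\max_{i<n}H_i$. Then for $n\ge n_0(K,m)$ and $a\ge0$ we have $P\{U<-\sqrt u\}\le n^{-2}$ and*
$$nP\{\max_SH_n>U\}\le C,\qquad nP\{\max_SH_n>U,\ U<-a\}\le Ce^{-a}+1/n,$$
*where $C=C(K,m)$.*

For a strongly convex function $g$ on $\mathbb R^m$ define
$$M(y)=\{z:\ g(y+z)+g(y-z)-2g(y)\le1\},$$
$$\partial_1g(y)=\{p:\ g(y+z)\ge g(y)+\langle p,z\rangle-1\ \text{ for all }z\}.$$
The sets $M(y)$ are versions of Macbeath regions, whose use for random polytopes goes back to [3]. The idea of pairing them with polar regions of reciprocal volume is taken from [2].

**Lemma 3.** *(a) If $y'\in y+\frac18M(y)$, then $\frac14M(y)\subset M(y')\subset4M(y)$.*

*(b) For compact $D$ we have $\int_D|M(y)|^{-2}dy\le C_d\,|\partial_1g(D)|$.*

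**Proof of Theorem 1.** By linear invariance and John's theorem we may assume $1\le\sigma\le\sqrt d$ on $S^{d-1}$. Every direction meets one of the $2d$ faces of the cube $[-1,1]^d$. We treat the face $\{(1,y):y\in Q\}$, where $Q=[-1,1]^m$, and write $h(y),\sigma(y)$ for $h(1,y),\sigma(1,y)$.

With $v=(1,y)$ we have $d\theta=|v|^{-d}dy$ and $f_W=|v|^{d+1}\det\nabla^2\sigma(y)$. So this face contributes to (2) the amount
$$\Omega_Q=\int_Q(\det\nabla^2\sigma)^{1/2}\sigma^{-m/2}\,dy .$$
Let $N_n(D)$ be the number of paths that lead at some $(1,y)$ with $y\in D$.

Let $q(y)$ be the quantile of $h(y)$ given by Lemma 1, and put
$$b(y)=\sup\{E[\zeta h(y)]:\ 0\le\zeta\le n,\ E\zeta=1\}.$$
This function is convex. The supremum is attained at $\zeta=n\mathbf 1\{h(y)>q(y)\}$, so by Lemma 1, locally uniformly in $y$,
$$b(y)=q(y)+(1+o(1))\,\sigma(y)/u=u\sigma(y)+O(1).\tag{8}$$

Fix $\varepsilon\in(0,1]$ and take $g(y)=ub(y)+\varepsilon u^2|y|^2$. Then $M(y)\subset B_{1/(u\sqrt\varepsilon)}$. For $y_0\in2Q$ choose a parallelepiped $S$ with
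$$y_0+\tfrac1mM(y_0)\subset S\subset y_0+M(y_0),$$
and a supporting affine function $\ell$ of $ub$ at $y_0$. On $S$ we have $0\le ub-\ell\le1$ and $\sigma=\sigma(y_0)+O(1/u)$. By (8) and Lemma 1, the functions $(uh_i-\ell)/\sigma(y_0)$ satisfy the hypothesis of Lemma 2 with $K=e^2$. Hence, for large $n$ and all $y_0\in 2Q$,
$$EN_n\big(y_0+\tfrac1mM(y_0)\big)\le C_d .$$

Let $D\subset Q$ be compact, and let $D'$ be its closed $1/(u\sqrt\varepsilon)$-neighborhood. Suppose that a path leads at $y_1\in D$. By Lemma 3(a), every $y\in y_1+\frac1{8m}M(y_1)$ satisfies $y_1\in y+\frac1mM(y)$ and $|M(y)|\le4^m|M(y_1)|$. Therefore
$$N_n(D)\le(32m)^m\int_{D'}N_n\big(y+\tfrac1mM(y)\big)\frac{dy}{|M(y)|}.$$
Take expectations and apply the Cauchy–Schwarz inequality and Lemma 3(b). For large $n$ and all compact $D\subset Q$ we get
$$EN_n(D)\le C_d\big(|D'|\,|\partial_1g(D')|\big)^{1/2}.\tag{9}$$

By (8), $u^{-2}g\to\sigma+\varepsilon|\cdot|^2$ locally uniformly. So for fixed $D$ the set $u^{-2}\partial_1g(D')$ eventually lies in any given neighborhood of the subdifferential image $\partial(\sigma+\varepsilon|\cdot|^2)(D)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
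$$\limsup_n u^{-m}EN_n(D)\le C_d\big(|D|\,|\partial\sigma(D)|\big)^{1/2}.\tag{10}$$

The Monge–Ampère measure $D\mapsto|\partial\sigma(D)|$ has absolutely continuous part $\det\nabla^2\sigma\,dy$. Divide $Q$ into closed dyadic cubes $D$ of side $2^{-k}$. The step functions equal to $|\partial\sigma(D)|/|D|$ inside each cube converge a.e. to $\det\nabla^2\sigma$ and are bounded in $L^1$. Hence their square roots converge in $L^1$, and
$$\sum_D\big(|D|\,|\partial\sigma(D)|\big)^{1/2}(\min_D\sigma)^{-m/2}\longrightarrow\Omega_Q\qquad(k\to\infty).\tag{11}$$
Since $1\le\sigma\le d$ on $Q$, the theorem follows by summing (10) over cubes and faces. $\square$

**Proof of Lemma 1.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\psi(s)=\Phi^{-1}(P\{Y\le s\})$. By Ehrhard's inequality [11], $\psi$ is concave. The isoperimetric inequality and comparison with a single coordinate give
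$$(s-a)/\sigma\le\psi(s)\le s/\sigma\qquad(s\ge a).$$
Since $\Phi^{-1}(1-1/n)=u-O(u^{-1}\ln u)$, this yields the bounds on $q$.

By concavity,
$$\frac1\sigma\le\psi'(s)\le\frac{s}{\sigma(s-a)}.$$
So for $s\ge a+1$ the hazard rate of $Y$ is
$$\psi'\,\varphi(\psi)/(1-\Phi(\psi))=s/\sigma^2+O(1),$$
which is (6). The other statements follow by integration. For the last bound in (7) with $x>u^2/4$, use $n\le e^{2x}$. $\square$

**Proof of Lemma 2.** A convex function attains its maximum over $S$ at a vertex. Hence $nP\{\max_SH_1>x\}\le2^mKe^{-x}$ for $|x|\le\sqrt u$.

Let $y_0$ be the center of $S$ and $A=\ln(2^{m+1}K^2)$. For $A\le x\le\sqrt u$, the event
$$\{H_1(y_0)>A-x,\ \max_SH_1\le2A-x\}$$
has probability at least $e^{x-A}/(2Kn)$. On this event $H_1(y)\ge2H_1(y_0)-H_1(2y_0-y)\ge-x$ for all $y\in S$. Thus
$$P\{U<-x\}\le\exp(-ce^x),\qquad c=c(K,m)>0.$$
Taking $x=\sqrt u$ gives the first claim. Since $U$ and $H_n$ are independent, the others follow by summing $Ce^k\exp(-ce^k)$ over the events $\{-k-1\le U<-k,\ U\ge-\sqrt u\}$. $\square$

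**Proof of Lemma 3.** (a) Subtract from $g$ a supporting affine function at $y$. Then $0\le g\le1$ on $y+M(y)$. If $y'\in y+\frac12M(y)$, the second difference at $y'$ is at most $2$ on $\frac12M(y)$. By convexity it is at most $1$ on $\frac14M(y)$, so $\frac14M(y)\subset M(y')$. If $y'\in y+\frac18M(y)$, it follows that $y\in y'+\frac12M(y')$, and we can exchange the two points.

(b) The set $\Pi=\partial_1g(y)$ is compact and convex, with support function $\inf_{t>0}(g(y+tz)-g(y)+1)/t$; see [18, §23]. Normalize $g$ as in (a). For $z\in\partial M(y)$ this infimum is at least $g(y+z)$, and $g(y+z)+g(y-z)=1$. Hence $\Pi-\Pi\supset M(y)^\circ$. By John's theorem, $\Pi$ contains a translate of $\frac1{2m}M(y)^\circ$.

Consider the set
$$\mathcal G=\{(y,p):\ y\in D,\ p+\tfrac1{4m}M(y)^\circ\subset\partial_1g(y)\}.$$
Its section over $y$ has volume at least $(4m)^{-m}|M(y)^\circ|\ge c/|M(y)|$, where $c=c(m)>0$, again by John's theorem.

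Suppose that $(y,p)$ and $(y',p)$ both belong to $\mathcal G$. Then
$$-1+\tfrac1{4m}\|y'-y\|_{M(y)}\le g(y')-g(y)-\langle p,y'-y\rangle\le1 .$$
So the section $\mathcal G^p$ over $p$ lies in $y+8mM(y)$ for each of its points $y$. It follows that $\int_{\mathcal G^p}|M(y)|^{-1}dy\le(8m)^m$. This section is empty unless $p\in\partial_1g(D)$. Integrating $|M(y)|^{-1}$ over $\mathcal G$ in both orders proves (b). $\square$

### Proving Theorem 2

For a law $\mu$ on $\mathbb R$ with finite mean, let $V,V'$ be independent with law $\mu$, and set
$$G(x)=P\{V>x\},\qquad\Gamma(\mu)=E(V'-V)_+=\int G(1-G)\,dx .$$
Thus $\Gamma$ is half of Gini's mean difference. It is concave in $\mu$.

As the direction turns, the rate at which the leader changes is bounded by $\Gamma$ of the law of the slope of its support function. The classical inequality $\mathrm{Var}\,V\ge3\Gamma^2$ would lead to the constant $1/\sqrt3$ in (4). To reach $1/\sqrt\pi$ we insert a weight in the identity $\mathrm{Var}\,V=\int\mathrm{Cov}(V,\mathbf 1\{V>x\})\,dx$.

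Let $\varphi_\tau$ be the $N(0,\tau)$ density, and define $w$ by
$$w(\Phi(x))\,\varphi(x)=2\int_{1/2}^1\varphi_\tau(x)\,d\tau,\qquad w(0)=w(1)=0.$$
Then $w$ is a continuous probability density on $[0,1]$, and $w\le\sqrt2$.

**Lemma 4.** *For every law $\mu$ with finite mean,*
$$\int w(G(x))\,\mathrm{Cov}(V,\mathbf 1\{V>x\})\,dx\ \ge\ \pi\,\Gamma(\mu)^2 .$$
*Equality holds for normal laws.*

We keep the notation of the proof of Theorem 1, now with $m=1$. Derivatives of convex functions are right derivatives.

**Lemma 5.** *Let $L>4$ and $y_n\in[-1,1]$. Suppose that, along a subsequence,*
$$\Delta_n:=\frac{b'(y_n+L/u)-b'(y_n)}{\sigma(y_n)}\longrightarrow\Delta<\infty .$$
*Then along this subsequence*
$$\limsup EN_n\big(y_n+u^{-1}[2,L-2]\big)\le1+\sqrt{L(\Delta+3)/\pi}.$$

**Proof of Theorem 2.** Fix a closed interval $D\subset[-1,1]$ and $L>4$. Cut $D$ into $k\sim u|D|/L$ blocks of length $L/u$ and a shorter remainder. Let $\Delta^{(j)}$ be the quantity of Lemma 5 for the $j$-th block. Since $b/u\to\sigma$ and $b$ is convex,
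$$\sum_j\Delta^{(j)}\le u\,\frac{|\partial\sigma(D)|+o(1)}{\min_D\sigma}.\tag{12}$$

Call a block *good* if $\Delta^{(j)}\le L^2$. Its *core* is obtained by removing a length $2/u$ at each end. By a subsequence argument, Lemma 5 holds uniformly over good blocks. By the Cauchy–Schwarz inequality, their cores contribute to $EN_n(D)$ at most
$$k(1+o(1))+\Big(\frac{kL}\pi\Big(3k+\sum_j\Delta^{(j)}\Big)\Big)^{1/2}.$$

By (12), at most $Cu/L^2$ blocks are not good, with $C$ independent of $L$. So the $1/u$-neighborhood of the part of $D$ outside the good cores has length at most $C/L+o(1)$. Apply (9) with $\varepsilon=1$, and note that $|\partial_1g([-2,2])|\le Cu^2$. We find that this part contributes at most $Cu/\sqrt L$ for large $n$.

Letting $n\to\infty$ and then $L\to\infty$, we obtain
$$\limsup_n u^{-1}EN_n(D)\le\Big(\frac{|D|\,|\partial\sigma(D)|}{\pi\min_D\sigma}\Big)^{1/2}.$$
It remains to apply (11) on each of the four faces. $\square$

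**Proof of Lemma 4.** Let $\nu$ be the image of Lebesgue measure under $G$, restricted to $(0,1)$, and put
$$J(\alpha)=\int(\alpha\wedge\alpha'-\alpha\alpha')\,\nu(d\alpha').$$
By Hoeffding's covariance formula, $\mathrm{Cov}(V,\mathbf 1\{V>x\})=J(G(x))$. Also $J''=-\nu$ and $\int_0^1J=\Gamma/2$. So we must show that
$$\int wJ\,d\nu\ge4\pi\Big(\int_0^1J\Big)^2.\tag{13}$$
By monotone convergence we may assume that $\nu$ is finite and has compact support in $(0,1)$. Then $J$ is linear near $0$ and $1$, and vanishes at these points.

Write $\alpha=\Phi(x)$ and $I(\alpha)=\varphi(x)$. Then $I''=-1/I$ and $\int_0^1I=1/(2\sqrt\pi)$. Put $v=wI$, so that $v(\alpha)=p(x):=2\int_{1/2}^1\varphi_\tau(x)\,d\tau$. The identity
$$\varphi_\tau''+x\varphi_\tau'-\varphi_\tau=2\,\partial_\tau\big((1-\tau)\varphi_\tau\big)$$
gives $p''+xp'-p=-2\varphi_{1/2}=-4\sqrt\pi\,\varphi^2$. In the variable $\alpha$ this reads
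$$v''I+vI''=-4\sqrt\pi\,I .$$
With $r=J/I$ it follows that
$$(wJ)'J'=(vr)'(Ir)'=vI\,r'^2+\tfrac12\big((vI)'r^2\big)'+2\sqrt\pi\,Ir^2 .$$
The function $r$ is bounded. Both $(vI)'=p'-xp$ and $wJJ'$ tend to $0$ at the endpoints. Integration by parts and the Cauchy–Schwarz inequality therefore give
$$\int wJ\,d\nu=\int_0^1(wJ)'J'\ge2\sqrt\pi\int_0^1\frac{J^2}I\ge2\sqrt\pi\,\frac{(\int J)^2}{\int I},$$
which is (13). For a normal law $r$ is constant, and both inequalities are equalities. $\square$

**Proof of Lemma 5.** Put $\sigma_n=\sigma(y_n)$, let $\ell(z)=b(y_n)+b'(y_n)z/u$, and set
$$\beta_n(z)=\frac u{\sigma_n}\big(b(y_n+z/u)-\ell(z)\big),\qquad H(z)=\frac u{\sigma_n}\big(h(y_n+z/u)-\ell(z)\big)+1 .$$
Define $H_i$ in the same way from $h_i$. We may pass to further subsequences. So we assume that $\beta_n\to\beta$ uniformly on $[0,L]$, where $\beta$ is convex with slopes in $[0,\Delta]$.

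By (8), uniformly in $z\in[0,L]$,
$$H(z)=\beta(z)+o(1)+(1+O(1/u))\,Z,\tag{14}$$
where $Z$ is the variable of Lemma 1 for $h(y_n+z/u)$ and the error terms are deterministic.

*Step 1: a limit measure.* Let $\Lambda_n$ be $n$ times the law of $H$ on the space of convex functions on $(0,L)$, with locally uniform convergence. Convex functions with a common upper bound, and a common lower bound at one interior point, form a relatively compact set. By (14), $nP\{H(0)\vee H(L)>a\}$ is uniformly small for large $a$. Hence, for each $z\in(0,L)$ and each $a$, the restrictions of $\Lambda_n$ to $\{H(z)\ge-a\}$ are bounded and tight.

By a diagonal argument there is a measure $\Lambda$ such that, along a subsequence, $\int\phi\,d\Lambda_n\to\int\phi\,d\Lambda$ for every bounded continuous $\phi$ that vanishes on some set $\{H(z)<-a\}$. By (14),
$$\Lambda\{H(z)>s\}=e^{\beta(z)-s}.\tag{15}$$

*Step 2: homogeneity.* We claim that for all $c\in\mathbb R$
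$$\int\phi(H+c)\,d\Lambda=e^c\int\phi(H)\,d\Lambda.\tag{16}$$
It suffices to take $\phi$ bounded, Lipschitz for the uniform norm on a compact subinterval, and zero when $|H(2)|>a$.

The proof dilates finitely many Gaussian coordinates. Fix a small $\delta>0$. By Sudakov's minoration, the family $\{\langle\theta,X(t)\rangle:|\theta|=1,\,t\in T\}$ is totally bounded in $L^2$. Projecting onto a finite-dimensional subspace, we can write
$$X(t)=A(t)\zeta+Y(t),$$
where $\zeta$ is standard normal in some $\mathbb R^k$, the process $Y$ is bounded and independent of $\zeta$, and $\mathrm{Var}\langle\theta,Y(t)\rangle\le\delta^2$.

Let $\epsilon=c/u^2$, and let $\widetilde H$ be obtained from $H$ by replacing $\zeta$ with $(1+\epsilon)\zeta$. The event
$$\mathcal E=\{|\zeta|\le(1+\delta)u,\ \|Y\|\le2\delta u\}$$
has probability $1-o(1/n)$, both before and after this replacement. Hence
$$nE\phi(\widetilde H)=nE[\phi(H)\rho;\,\mathcal E]+o(1),\qquad\rho=(1+\epsilon)^{-k}\exp\big(\tfrac12|\zeta|^2(1-(1+\epsilon)^{-2})\big).\tag{17}$$

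On $\mathcal E$ we have $\|X\|=O(u)$ and $\widetilde H-H=O(1)$. So we may restrict both sides of (17) to $\mathcal E\cap\{|H(2)|\le a'\}$, where $a'\geq a+|c|$ does not depend on $\delta$. This event has probability $O(1/n)$, and on it $h=\sigma_nu+O(1)$ throughout the block.

On the same event $h\le\sigma|\zeta|+O(\delta u)$. Thus $|\zeta|=u(1+O(\delta))$, and $\rho=e^{c+O(\delta)}$ for large $n$. The modified path is $(1+\epsilon)X-\epsilon Y$, so also $\widetilde H=H+c+O(\delta)$ on $[0,L]$. Letting $n\to\infty$ and then $\delta\to0$ in (17) proves (16).

By (15) and (16), $\Lambda$ is the image of $e^{-s}ds\otimes P(d\chi)$ under $(s,\chi)\mapsto s+\chi$, where $\chi$ is a random convex function with $\chi(2)=\beta(2)$ and
$$Ee^{\chi(z)-\beta(z)}=1\qquad(0<z<L).\tag{18}$$
Define probability measures
$$\mu_z(A)=E\big[e^{\chi(z)-\beta(z)};\ \chi'(z)\in A\big].$$

*Step 3: counting changes of leader.* Let $I=[2,L-2]$. We show that
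$$\limsup EN_n(y_n+I/u)\le1+\int_I\Gamma(\mu_z)\,dz.\tag{19}$$

By Lemma 2, $\max_iH_i\ge-\sqrt u$ on $I$ outside an event of probability at most $n^{-2}$. Above this level, ties at a fixed point have probability zero. A path that leads somewhere in $I$ leads at a point of every sufficiently fine grid in $I$. Average over shifts of a grid of mesh $\delta$ and use Fatou's lemma. This gives
$$EN_n(y_n+I/u)\le1+\frac1n+\limsup_{\delta\to0}\int_I\frac{p_\delta(z)}\delta\,dz,$$
where
$$p_\delta(z)=n(n-1)\,E\big[F(H_1)^{n-2};\ H_1\ge-\sqrt u,\ 0\le H_1-H_2\le\delta(V_2^\delta-V_1^\delta)\big].$$
Here the $H_i$ are evaluated at $z$, $F$ is their distribution function, and $V_i^\delta=(H_i(z+\delta)-H_i(z))/\delta$.

Keep $n$ fixed. Let $f$ be the density of $H(z)$ on $[-\sqrt u-1,\infty)$; it is bounded uniformly in $z$. Put $V_i=H_i'(z)$, and let $\lambda_i$ be the Lipschitz constant of $H_i$, which has all moments. The event $\delta(\lambda_1+\lambda_2)>1$ has probability $o(\delta)$ and may be discarded.

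Conditioning on one of the two paths, we see that the part of $p_\delta/\delta$ with $\lambda_1\vee\lambda_2>r$ is at most $C_nE[\lambda_1;\lambda_1>r]$. In particular, $p_\delta/\delta$ is bounded. In the same way, the part with $\lambda_1\vee\lambda_2\le r$ and $|V_i^\delta-V_i|>\varepsilon$ for some $i$ tends to $0$ with $\delta$.

On what remains, split according to the finitely many values $j=\lfloor V_1/\varepsilon\rfloor$ and $l=\lfloor V_2/\varepsilon\rfloor$. Let $f_j$ be the density of $H(z)$ on the event $\lfloor H'(z)/\varepsilon\rfloor=j$. By Lebesgue's differentiation theorem, the upper limit of the $(j,l)$ term is at most
$$n(n-1)\,\varepsilon(l-j+3)_+\int_{-\sqrt u}^\infty F^{n-2}f_jf_l\,ds .$$
Sum over $j,l$, and let $\varepsilon\to0$ and $r\to\infty$. Writing $\nu_s$ for the law of $H'(z)$ given $H(z)=s$, we obtain
$$\limsup_{\delta\to0}\frac{p_\delta(z)}\delta\le nE\big[k_n(H(z))\,\Gamma(\nu_{H(z)})\big],\qquad k_n=(n-1)F^{n-2}f\,\mathbf 1_{[-\sqrt u,\infty)} .$$
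By concavity of $\Gamma$, the right side is at most $|\mathfrak m_n|\,\Gamma(\mathfrak m_n/|\mathfrak m_n|)$, where
$$\mathfrak m_n(A)=nE[k_n(H(z));\ H'(z)\in A]$$
and $|\mathfrak m_n|$ is the total mass.

Now let $n\to\infty$. By (14) and Lemma 1,
$$k_n(s)\to k(s):=e^{\beta(z)-s}\exp(-e^{\beta(z)-s})$$
locally uniformly, and $k_n(s)\le C\min(1,e^{3s})$. Convexity gives
$$|H'(z)|\le\max(H(z-1),H(z+1))-H(z).$$
Together with (7), these bounds show that the masses and second moments of $\mathfrak m_n$ are bounded, uniformly in $n$ and $z\in I$.

For a.e. $z$, the function $\chi$ is a.s. differentiable at $z$, so the map $H\mapsto H'(z)$ is $\Lambda$-a.e. continuous. For such $z$, the product form of $\Lambda$ and the identity $\int k(s)e^{\beta(z)-s}ds=1$ show that $\mathfrak m_n\to\mu_z$ weakly. Hence $|\mathfrak m_n|\,\Gamma(\mathfrak m_n/|\mathfrak m_n|)\to\Gamma(\mu_z)$ boundedly. This proves (19).

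*Step 4: the bound on the integral.* Put $G(z,x)=\mu_z((x,\infty))$. Since $\chi(z)\pm\chi'(z)\le\chi(z\pm1)$, relation (18) gives, for $z\in I$,
$$\int e^v\,\mu_z(dv)\le e^\Delta,\qquad\int e^{-v}\,\mu_z(dv)\le1.\tag{20}$$
These bounds justify the uses of Fubini's theorem below.

Differentiating (18), we see that $\mu_z$ has mean $\beta'(z)$ for a.e. $z$. The function $z\mapsto e^{\chi(z)-\beta(z)}\mathbf 1\{\chi'(z)>x\}$ is absolutely continuous apart from at most one jump, and this jump is upward. Therefore, for $z_1<z_2$ in $I$,
$$G(z_2,x)-G(z_1,x)\ge\int_{z_1}^{z_2}\mathrm{Cov}_{\mu_z}(V,\mathbf 1\{V>x\})\,dz .$$
So $G(\cdot,x)$ is nondecreasing, and its derivative is a.e. at least this covariance.

Let $\Theta(\alpha)=\int_0^\alpha w$. By Lemma 4,
$$\pi\int_I\Gamma(\mu_z)^2\,dz\le\int_{\mathbb R}\big[\Theta(G(L-2,x))-\Theta(G(2,x))\big]\,dx .$$
By (20), the last integrand is at most $\sqrt2\,e^x$ for $x<0$ and at most $\sqrt2\,e^{\Delta-x}$ for $x>\Delta$. It is at most $1$ in between. So the integral is less than $\Delta+3$. The lemma now follows from (19) and the Cauchy–Schwarz inequality. $\square$

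### Proving Theorem 3

In both parts we show that, near $\partial W_n$, a path acts as a single point.

Call $\omega_0\in\partial W$ *regular* if $\partial W$ has a second-order expansion at $\omega_0$ with positive Gauss curvature. At such a point there are *adapted* linear coordinates, in which $\omega_0=(1,0)$ and $\partial W$ is locally
$$\{(1-\tau(x),x)\},\qquad\tau(x)=\tfrac12|x|^2+o(|x|^2).$$
At $\omega_0$, the ratio of $dx$ to the original surface element is the first integrand in (2). By convexity and compactness, every $\omega=(1-\tau,x)\in\partial W$ satisfies
$$\tau\ge c\,|\omega-\omega_0|^2,\qquad c=c(\omega_0)>0.\tag{21}$$
In adapted coordinates write $v_z=(1,z/u)$, and let $q$ be the quantile of $h(v_0)$ given by Lemma 1.

Let $(x_j,s_j)$ be a Poisson process on $\mathbb R^m\times\mathbb R$ with intensity $e^{-s}\,dx\,ds$. Put
$$F_{x,s}(z)=s-\tfrac12|x|^2+\langle x,z\rangle,\qquad\eta=\max_jF_{x_j,s_j},\qquad c_d^*=Ee^{-\inf\eta}.$$
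This is the known local model for Gaussian polytopes [5, 6].

**Lemma 6.** *Suppose that the path of $X$ contains a random point $P_*=R\omega$ with the following properties.*

- *$R$ is the supremum of a bounded centered Gaussian process of maximal variance $1$.*
- *$\omega\in\partial W$ is independent of $R$, and $\omega/|\omega|$ is uniform on $S^{d-1}$.*
- *At each regular point, for all $L,a,\varepsilon>0$,*
$$nP\Big\{\max_{|z|\le L}h(v_z)>q-\frac au,\ \ \max_{|z|\le L}\big(h(v_z)-\langle P_*,v_z\rangle\big)>\frac\varepsilon u\Big\}\to0.\tag{22}$$

*Then $\liminf u^{-m}EN_n\ge c_d^*\,\Omega(W)$. If moreover $W$ is the unit ball and the law of $X$ is rotation invariant, then $u^{-m}EN_n\to c_d^*\,|S^{d-1}|$.*

**Proof of Theorem 3, first part.** Normalize $\sup\mathrm{Var}\,\xi=1$, so that $W$ is the unit ball. Let $P_*=X(t_*)$, where $t_*$ maximizes $|X(t)|$. Applying an independent uniform rotation to the pair $(X,P_*)$, we may assume that $\omega$ is uniform and independent of $R=\|X\|$.

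To check (22), write $X=(\xi,\zeta)$, where $\zeta$ takes values in $\mathbb R^m$ and is independent of $\xi$. The first event in (22) implies
$$\max\xi>q-(a+L\|\zeta\|)/u.$$
By (7), the case $\|\zeta\|>K$ contributes at most $E[e^{2(a+L\|\zeta\|)};\|\zeta\|>K]$, which is small for large $K$. So assume that $\|\zeta\|\le K$ and $\max\xi>q-(a+LK)/u$. The last event depends only on $\xi$ and has probability $O(1/n)$.

Let $\rho$ be the canonical pseudometric of $\xi$, and fix $\delta>0$. If $\rho(s,t)\ge\delta$, then $\mathrm{Var}(\xi(s)+\xi(t))\le4-\delta^2$. Use this, (5) and Gaussian concentration. Outside an event of probability $o(1/n)$, the set
$$T_n=\{t:\ |\xi(t)|\ge\max\xi-1\}$$
then has $\rho$-diameter at most $\delta$, and $\xi>0$ on it. For large $n$ it contains $t_*$, and also every maximizer $t_z$ of $\langle X(t),v_z\rangle$ with $|z|\le L$.

Put $o_\delta=\sup_{\rho(s,t)\le\delta}|\zeta(s)-\zeta(t)|$. From $|X(t_*)|\ge|X(t_z)|$ we get
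$$\xi(t_z)-\xi(t_*)\le\frac{|\zeta(t_*)|^2-|\zeta(t_z)|^2}{\xi(t_z)+\xi(t_*)}\le\frac{2Ko_\delta}u .$$
Hence $h(v_z)-\langle P_*,v_z\rangle\le(2K+L)\,o_\delta/u$.

The variable $o_\delta$ is independent of $\xi$. It tends to $0$ a.s. as $\delta\to0$, because a continuous Gaussian process on a compact metric space is uniformly continuous for its canonical pseudometric. This proves (22).

Lemma 6 now gives the limit $c_d^*|S^{d-1}|$. Taking $T$ to be one point and comparing with (1), we find $c_d^*=c_d$. $\square$

**Proof of Theorem 3, second part.** Let $\xi$ be the continuous centered Gaussian process on $T=S^{d-1}$ with covariance $e^{-|s-t|}$. Let $r$ be the radial function of $W$, and set
$$X(t)=\xi(t)\,r(t)\,t .$$
The concentration ellipsoids are the segments $[-r(t)t,\,r(t)t]$, so the limit shape is $W$.

Write the points of the path as $\varrho\,\omega'$, with $\varrho=|\xi(t)|$ and $\omega'\in\partial W$. Let $P_*=R\omega$ correspond to a maximizer of $|\xi|$. The law of $\xi$ is rotation invariant, so as before we may take $\omega/|\omega|$ uniform and independent of $R$.

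With probability $1-o(1/n)$ the following holds:

$(\ast)$ $R\le u+u^{-3/4}$, and every point $\varrho\,\omega'$ of the path with $\varrho\ge u-u^{-2/3}$ satisfies $|\omega'-\omega|\le Cu^{-3/2}$.

Indeed, by Fernique's theorem we may assume that the $\frac13$-Hölder constant of $\xi$ is at most $u^2$. Up to an error $u^{-2}$, it is then enough to examine a net of mesh $u^{-12}$, which has $u^{O(1)}$ points. A given value of $|\xi|$ exceeds $u+\frac12u^{-3/4}$ with probability at most $2n^{-1}\exp(-\frac12u^{1/4})$.

Next consider a sum $\pm\xi(s)\pm\xi(t)$ in which either the signs differ or $|s-t|\ge u^{-3/2}$. Its variance is at most $4-cu^{-3/2}$. So it exceeds $2u-3u^{-2/3}$ with probability at most $n^{-1}\exp(Cu^{1/3}-c'u^{1/2})$. Since $r$ is Lipschitz, a union bound proves $(\ast)$.

Now fix a regular point $\omega_0$, and assume $(\ast)$ and the first event in (22). By (21), $\sigma(v_z)=1+O(u^{-2})$ for $|z|\le L$. By the lower bound on $q$ in Lemma 1, some point $\varrho\,\omega'$ of the path satisfies $\varrho\langle\omega',v_z\rangle\ge u-u^{-3/4}$ for some $|z|\le L$. Therefore
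$$\varrho\ge u-2u^{-3/4},\qquad\langle\omega',v_z\rangle\ge1-2u^{-7/4}.$$
By (21), $|\omega'-\omega_0|=O(u^{-7/8})$, and by $(\ast)$ the same holds for $\omega$.

It follows that $\langle P_*,v_z\rangle\ge u-O(u^{-3/4})$ for all $|z|\le L$. So $(\ast)$ applies to the point $\varrho_z\omega_z$ at which $h(v_z)$ is attained. On a ball of radius $O(u^{-7/8})$ around $0$, the convex function $\tau$ has Lipschitz constant $O(u^{-7/8})$. Thus
$$h(v_z)-\langle P_*,v_z\rangle\le R\,\langle\omega_z-\omega,v_z\rangle=O(u\cdot u^{-3/2}\cdot u^{-7/8})=o(1/u).$$
This proves (22), and Lemma 6 gives the lower bound. For $d=2$, Theorem 2 gives the matching upper bound. $\square$

**Proof of Lemma 6.** Define $r_n$ by $nP\{R>r_n\}=u^m$, and put $S=u(R-r_n)$. By Lemma 1, $r_n=u+O(1)$. Moreover, the density of $S$ multiplied by $nu^{-m}$ tends to $e^{-s}$ locally uniformly, and $nP\{S>s\}\le u^me^{-s/2}$ for $s\ge0$.

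*Local limit.* Fix a regular point $\omega_0$. Let $\gamma=\gamma(\omega_0)>0$ be the density of $\omega$ at $\omega_0$ with respect to the adapted coordinate $x$. This density is continuous at $\omega_0$, because the normal is. Put
$$H(z)=u(h(v_z)-r_n),\qquad H^*(z)=u(\langle P_*,v_z\rangle-r_n).$$
If $\omega=(1-\tau(x/u),\,x/u)$ and $S=s$, then $H^*\to F_{x,s}$ on $B_L$, locally uniformly in $(x,s)$.

By (21), the inequality $\max_{B_L}H^*>-a$ forces $S\ge c'u^2|\omega-\omega_0|^2-C$. Also $P\{u|\omega-\omega_0|\le j\}\le C(j/u)^m$. Summing over shells, we see that large values of $u|\omega-\omega_0|$ or of $S$ are negligible. So on each set $\{\max_{B_L}H^*>-a\}$, the law of $H^*$ multiplied by $n$ converges to the image of $\gamma e^{-s}dx\,ds$ under $(x,s)\mapsto F_{x,s}$.

In particular, $nP\{H^*(0)>s\}\to\gamma(2\pi)^{m/2}e^{-s}$. Since $H\ge H^*$, the sequence $u(q-r_n)$ is bounded below, and by (22) it is bounded above. Using (22) again, we conclude that $H$ has the same limit as $H^*$. By Poisson convergence,
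$$\mathcal M_n:=\max_{i<n}H_i\ \Longrightarrow\ \eta+\ln\gamma\quad\text{in }C(B_L).$$

*Lower bound.* Condition the $n$-th path on $\omega=\omega_0$ and $S=s$. Then $H^*_n\equiv s$, so this path is essential if $s>\min_{B_L}\mathcal M_n$. The lower limit of its conditional probability of being essential is therefore at least $P\{s>\inf\eta+\ln\gamma\}$. The integral of this probability against $e^{-s}ds$ equals $c_d^*/\gamma$. By Fatou's lemma and (2),
$$\liminf_n u^{-m}EN_n\ge c_d^*\,E\big[1/\gamma(\omega);\ \omega\text{ regular}\big]=c_d^*\,\Omega(W).$$

*Upper bound in the rotation invariant case.* The directions of $v_z$, $|z|\le L$, form a cap of area $(1+o(1))|B_L|u^{-m}$. Averaging over the positions of this cap gives
$$u^{-m}EN_n\le(1+o(1))\,\frac{|S^{d-1}|}{|B_L|}\;nP\Big\{\max_{B_L}(H_n-\mathcal M_n)>0\Big\}.$$
By rotation invariance and Lemma 1, Lemma 2 applies on a cube containing $B_L$. It allows us to neglect the event $\min_{B_L}\mathcal M_n<-a$ for large $a$. So the upper limit of $nP\{\cdots\}$ is at most
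$$\iint P\Big\{\max_{B_L}(F_{x,s}-\eta)\ge0\Big\}e^{-s}\,dx\,ds=\int e^{-s}\,E\big|\{\eta\le s\}+B_L\big|\,ds.\tag{23}$$
The equality holds because $\eta(z)-|z|^2/2$ is a stationary field.

The left side of (23) is finite for $L=1$. Indeed, $F_{x,s}\le s+|x|-|x|^2/2$ on $B_1$, and $P\{\min_{B_1}\eta<-a\}\le\exp(-ce^a)$.

The sets $\{\eta\le s\}$ are convex. For a nonempty bounded convex set $A$, the ratio $|A+B_L|/|B_L|$ decreases to $1$ as $L\to\infty$. By dominated convergence, (23) divided by $|B_L|$ tends to $Ee^{-\inf\eta}=c_d^*$. $\square$

## 4 Concluding remarks

1. For $d\ge3$ we have not found the best constant in Theorem 1. By Theorem 3 it is at least $c_d$, and we conjecture that it equals $c_d$. The proof of Theorem 2 does not extend directly, since Steps 3 and 4 use the ordering of directions and of slopes on a line.

2. If $\Omega(W)=0$, for instance if $W$ is a polytope, Theorem 1 gives $EN_n=o((\ln n)^{(d-1)/2})$. It would be interesting to find the largest possible order of growth for a given limit shape of this kind.
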